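# The Exact Minimax Tracking Regret of Sequential Probability Assignment in Multiparameter Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, to first order, the minimax logarithmic regret against time-varying members of a $d$-parameter exponential family. If the comparator may travel a Fisher distance $V=o(T)$ in $T$ rounds, the regret is asymptotic to $\frac d2\log T+\frac32(z_d^2TV^2)^{1/3}$. The constant $z_d$ depends only on the dimension. It is the largest zero of an explicit $d\times d$ determinant of Bessel functions, and it equals $d/2+O(d^{1/3})$. The proof shows that certain integrals involving the Hessian of the penalized likelihood obey a closed linear equation. For product Bernoulli sources we also obtain the exact regret under a Euclidean variation budget.**

## I. Introduction

In *sequential probability assignment*, a forecaster announces a density $p_t$, observes $x_t$, and pays $-\log p_t(x_t)$. The data are arbitrary. Given an exponential family $\{p_\theta\}$, the *tracking regret* against a parameter sequence $\boldsymbol\theta$ is
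$$\sum_{t=1}^T\log\frac{p_{\theta_t}(x_t)}{p_t(x_t)}.$$
Raginsky, Marcia, Silva and Willett [1] bounded the tracking regret of mirror descent by $O(\log T+TV)$, where $V$ is the Euclidean length of the path $\boldsymbol\theta$ in $\mathbb R^d$. Their motivating example was a drifting source of high-dimensional binary vectors.

When $V=0$, the minimax regret is asymptotic to $\frac d2\log T$ in every regular family [2], so the price of a parameter is known exactly. We ask for the exact price of *moving* a parameter vector, and how it depends on $d$. With length measured in the Fisher metric, the answer is
$$(1+o(1))\left[\frac d2\log T+\frac32\big(z_d^2\,TV^2\big)^{1/3}\right].\tag{1.1}$$
This formula has three notable features:

- The constant $z_d$ is explicit and is the same for all families of dimension $d$. For instance, $z_2$ is the positive root of $zI_1(z)=I_0(z)+I_2(z)$, where the $I_k$ are modified Bessel functions.
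- The formula holds for all $V=o(T)$, including the range where its two terms are comparable. It therefore says exactly which comparators vary slowly enough to cost no more than constant ones.
- It is attained by one strategy that knows neither $T$ nor $V$.

The order $T^{1/3}V^{2/3}$ is known for curved losses. Baby and Wang [3], [4] obtained it up to logarithmic factors, and later work extended their results and improved the dependence on dimension [5]–[7]. In particular, Li et al. [7] determine the worst case over exp-concave losses up to logarithms. These results do not identify a leading constant. Sharp constants are known for sources with a fixed number of jumps [8], where the redundancy is logarithmic.

The closest exact results we know come from convex geometry. In a Gaussian location model with a convex constraint, the minimax regret is the logarithm of a weighted sum of intrinsic volumes [9]. Gao and Vitale [10] computed these volumes for scalar monotone functions. Kabluchko and Zaporozhets [11] computed them for scalar Lipschitz functions, and found the first intrinsic volume of the scalar total variation ball.

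Our concern is $d\ge2$, where the path can turn and its length does not split over coordinates. We use the dynamic programming recursion for a length penalty, familiar in the scalar case from the fused lasso [12]. Its state is a concave function on $\mathbb R^d$. We test this state against integrals of the type studied as Hessian valuations [13]. The main step is an exact identity for the effect of the recursion on these integrals, which reduces the problem to $d$ ordinary differential equations.

## II. Exponential families and comparison classes

Let $\nu$ be a probability measure on $\mathcal X$. Let $\phi:\mathcal X\to\mathbb R^d$ be bounded, measurable, and not almost surely confined to a hyperplane. For $\theta\in\mathbb R^d$ put
$$p_\theta(x)=e^{\langle\theta,\phi(x)\rangle-\Phi(\theta)},\qquad \Phi(\theta)=\log\int e^{\langle\theta,\phi\rangle}d\nu .$$
The Fisher information $J(\theta)=\nabla^2\Phi(\theta)$ is positive definite. The first three derivatives of $\Phi$ are bounded, since they are cumulants of $\phi$. We write $|\cdot|$ for the Euclidean norm and $\|v\|_\theta^2=\langle v,J(\theta)v\rangle$.

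Let $\Lambda\subset\mathbb R^d$ be compact and convex with nonempty interior. The Fisher distance $\rho(\theta,\theta')$ is the infimum of $\int\|\dot\gamma\|_\gamma$ over curves $\gamma$ in $\Lambda$ joining $\theta$ to $\theta'$. Convexity of $\Lambda$ and continuity of $J$ give two properties:

- **(P1)** On $\Lambda$, the distance $\rho$ is within constant factors of Euclidean distance.
- **(P2)** As $\theta,\theta'\to\theta^\circ$ in $\Lambda$, we have $\rho(\theta,\theta')=(1+o(1))\|\theta-\theta'\|_{\theta^\circ}$, uniformly in $\theta^\circ$.

The comparison class consists of all $\boldsymbol\theta\in\Lambda^T$ with $\sum_{t<T}\rho(\theta_t,\theta_{t+1})\le V$. Let $R_T^J(V)$ be the smallest worst-case tracking regret against this class, over all prediction strategies. Shtarkov's theorem [14] states that
$$R_T^J(V)=\log\int\sup_{\boldsymbol\theta}\prod_{t=1}^Tp_{\theta_t}(x_t)\,d\nu^T,\tag{2.2}$$
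where the supremum is over the class. The value is attained by normalizing the integrand, which gives the normalized maximum likelihood (NML) strategy. We write $R_T(V)$ for the same quantity with Euclidean length, as in [1].

Below, $c$ and $C$ denote positive constants that depend only on the family and $\Lambda$ and may change from line to line.

## III. Minimax tracking regret

### A. The constant $z_d$

A *test vector* is a tuple $g=(g_0,\dots,g_d)$ of smooth radial functions on $\mathbb R^d$. We also regard these as functions of the radius $r$, and we set $g_{d+1}=0$. Define
$$(\mathcal Lg)_k=\tfrac12\Delta g_k+(d-k)g_{k+1},\qquad 0\le k\le d.$$
For $0\le k\le d-1$, define the boundary values
$$b_k=\sum_{j=0}^k\frac{k!}{j!}\,g_j(1),\qquad B_k(g)=g_k'(1)+g_{k+1}(1)-b_k.\tag{3.3}$$
Note that $b_k=kb_{k-1}+g_k(1)$.

Write $(a)_m=a(a+1)\cdots(a+m-1)$. The Bessel series
$$\psi_s(r)=\sum_{m\ge0}\frac{(sr^2/2)^m}{m!\,(d/2)_m}$$
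solves $\frac12\Delta\psi_s=s\psi_s$. Differentiating in $s$ shows that, for each $0\le j\le d-1$, the vector
$$g^{(j)}_k=\binom{d-k}{j-k}(-\partial_s)^{j-k}\psi_s\quad(k\le j),\qquad g_k^{(j)}=0\quad(k>j)$$
satisfies $\mathcal Lg^{(j)}=sg^{(j)}$. Define the entire function
$$D(s)=\det\big[B_k(g^{(j)})\big]_{j,k=0}^{d-1}.\tag{3.4}$$

**Theorem 3.1.** The function $D$ has a largest real zero $s_d$, and $s_d>0$. Put $z_d=\sqrt{2s_d}$. If $T\to\infty$ and $0\le V=o(T)$, then $R_T^J(V)$ is given by (1.1).

**Theorem 3.2.** For every $d$, we have $d/2\le z_d\le(d+1)/\sqrt2$. Moreover, $z_d=d/2+O(d^{1/3})$.

We first prove the identity that produces the boundary values (3.3). We then analyze the problem near one point of $\Lambda$, and finally join the local estimates.

### B. An identity for Lipschitz envelopes

Let $\mathcal C$ be the set of concave $f:\mathbb R^d\to\mathbb R$ that have a bounded Lipschitz gradient and tend to $-\infty$ at least linearly. For $f\in\mathcal C$ write
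$$u=\nabla f,\qquad r=|u|,\qquad H=-\nabla^2f\succeq0,$$
where $H$ exists almost everywhere. The *envelope* of $f$ is
$$\bar f(y)=\max_{y'}\{f(y')-|y-y'|\}.$$
The convex conjugate of $-\bar f$ is that of $-f$ restricted to the unit ball, so it is still strongly convex. Hence $\bar f\in\mathcal C$ and $|\nabla\bar f|\le1$. Because the conjugates agree on the open unit ball, the open sets $\{|\nabla f|<1\}$ and $\{|\nabla\bar f|<1\}$ coincide, and $\bar f=f$ on them.

Let $e_k=e_k(H)$ be the $k$th elementary symmetric function of the eigenvalues of $H$, and set
$$\Psi_g(f)=\int e^{f}\sum_{k=0}^dg_k(r)\,e_k\,dy .$$
The Newton tensors are $Q_0=I$ and $Q_k=e_kI-HQ_{k-1}$. Diagonalizing $H$ gives
$$Q_k\succeq0,\qquad Q_d=0,\qquad \operatorname{tr}Q_k=(d-k)e_k,\qquad\operatorname{tr}(HQ_{k-1})=ke_k.$$
For smooth $f$, each row of $Q_k$ has zero divergence [15]. Put $P_k=\langle u,Q_ku\rangle/r^2\ge0$ where $r>0$, and $P_k=0$ elsewhere.

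**Lemma 3.3.** For every test vector $g$ there are smooth functions $a_0,\dots,a_{d-1}$ on $[1,\infty)$, with $a_k(1)=0$ and $a_k'(1)=B_k(g)$, such that for all $f\in\mathcal C$
$$\Psi_g(f)-\Psi_g(\bar f)=\sum_{k=0}^{d-1}\int_{\{r>1\}}e^f a_k(r)P_k\,dy.\tag{3.5}$$

*Proof:* For a smooth function $w(r)$ vanishing near $0$ and for $1\le k\le d$, let
$$\mathcal N_k[w]=(kw+rw')e_k-rw'P_k-r^2wP_{k-1}.$$
If $f$ is smooth, the properties of $Q_k$ give
$$\operatorname{div}\big(e^fw(r)Q_{k-1}u\big)=e^f\big[r^2wP_{k-1}-rw'(e_k-P_k)-kwe_k\big]=-e^f\mathcal N_k[w].$$
Hence $\int e^f\mathcal N_k[w]\,dy=0$. This extends to all $f\in\mathcal C$ by mollification and dominated convergence.

For $1\le k\le d$, choose such a function $w_k$ with
$$kw_k+rw_k'=g_k\ \text{ on }[1,\infty),\qquad w_k(1)=-b_{k-1}.$$
Set $w_0=0$ and $G=\sum_{k=0}^dg_ke_k-\sum_{k=1}^d\mathcal N_k[w_k]$. Then $\Psi_g(f)=\int e^fG\,dy$ for all $f\in\mathcal C$. Where $r\ge1$,
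$$G=\sum_{k=0}^{d-1}a_k(r)P_k,\qquad a_k=g_k-kw_k+r^2w_{k+1}.$$
We have $a_k(1)=g_k(1)+kb_{k-1}-b_k=0$. Also $kw_k'(1)=kb_k$ and $w_{k+1}'(1)=g_{k+1}(1)+(k+1)b_k$, so
$$a_k'(1)=g_k'(1)-kb_k-2b_k+g_{k+1}(1)+(k+1)b_k=B_k(g).$$
In particular, $G$ vanishes where $r=1$. Thus $\Psi_g(\bar f)$ is an integral over $\{|\nabla\bar f|<1\}$ alone. On that set $\bar f=f$, so $\Psi_g(\bar f)=\int_{\{r<1\}}e^fG\,dy$. Subtracting gives (3.5). ■

### C. The local growth rate

Fix $\theta^\circ\in\Lambda$ and $\varepsilon>0$, and define
$$\ell_x(y)=\log p_{\theta^\circ+\varepsilon J(\theta^\circ)^{-1/2}y}(x),\qquad y\in\mathbb R^d.$$
Write $\nabla\ell_x=\varepsilon\xi$ and $-\nabla^2\ell_x=\varepsilon^2\Sigma(y)$. Under the density $e^{\ell_x(y)}$, the vector $\xi$ has mean zero and covariance $\Sigma(y)$. Moreover,
$$|\xi|\le C,\qquad\|\Sigma(y)-I\|\le C\min\{1,\varepsilon|y|\}.$$
For almost every $x$, the point $\phi(x)$ lies in the support of the law of $\phi$. For such $x$ we have $\ell_x(y)\le o(|y|)$ at infinity, so adding $\ell_x$ preserves $\mathcal C$.

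For $\kappa\ge1$, let $f_0$ be the envelope of $-\kappa|y|^2/2$. It lies in $\mathcal C$, and $-|y|\le f_0(y)\le\frac12-|y|$. Define recursively
$$f_t=\overline{f_{t-1}+\ell_{x_t}}.$$
For every $\kappa$, the value $f_t(y)$ is within $\frac12$ of
$$h_t^\varepsilon(y)=\sup_{y_1,\dots,y_t}\Big\{\sum_{i=1}^t\ell_{x_i}(y_i)-\operatorname{length}(0,y_1,\dots,y_t,y)\Big\},\tag{3.6}$$
where the length is Euclidean. Put
$$m_t(g)=\int\Psi_g(f_t)\,d\nu^t,\qquad M_t=\iint e^{f_t}\,dy\,d\nu^t.$$
The sequence $M_t$ is nondecreasing, since $\bar f\ge f$ and $\int e^{\ell_x(y)}d\nu(x)=1$.

**Lemma 3.4.** There is a constant $C_0>0$ such that the following hold for all small $\varepsilon$, all $\theta^\circ\in\Lambda$ and all $t$. For every test vector $g$,
$$m_t(g)=O(M_t),\qquad M_t=O(e^{C_0\varepsilon^2t}).$$
If $B_k(g)=0$ for all $k$, then
$$m_t(g)=\Psi_g(f_0)+\varepsilon^2\sum_{i<t}m_i(\mathcal Lg)+O\big(\varepsilon e^{C_0\varepsilon^2t}\big).\tag{3.7}$$
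If $B_k(g)\ge0$ for all $k$, then (3.7) holds with "$\le$". The implied constants may depend on $g$ and $\kappa$, but $C_0$ does not.

*Proof:* Let $f\in\mathcal C$ with $|\nabla f|\le1$. The map $y\mapsto y-\nabla f(y)$ is a bi-Lipschitz bijection. It moves points by at most $1$ and has Jacobian $\det(I+H)=\sum_ke_k$. Changing variables gives
$$\int e^f\det(I+H)(1+|y|)^j\,dy\le C\int e^f(1+|y|)^j\,dy,\qquad j=0,1.\tag{3.8}$$
The case $j=0$ shows that $m_t(g)=O(M_t)$.

Adding $\ell_x$ changes $(u,H)$ to $(u+\varepsilon\xi,H+\varepsilon^2\Sigma)$. With expectation under $e^{\ell_x(y)}$,
$$\mathbb E\,g_k(u+\varepsilon\xi)=g_k(u)+\tfrac{\varepsilon^2}2\operatorname{tr}\big(\Sigma\nabla^2g_k(u)\big)+O(\varepsilon^3).$$
Expanding in a basis that diagonalizes $H$ gives, for $k\ge1$,
$$e_k(H+\varepsilon^2\Sigma)=e_k+\varepsilon^2\operatorname{tr}(Q_{k-1}\Sigma)+O\big(\varepsilon^4\det(I+H)\big).$$
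Multiplying these expansions and replacing $\Sigma$ by $I$, we obtain
$$\int\Psi_g(f+\ell_x)\,d\nu=\Psi_g(f)+\varepsilon^2\Psi_{\mathcal Lg}(f)+O(\varepsilon^2)\int e^f\det(I+H)\min\{1,\varepsilon(1+|y|)\}\,dy.\tag{3.9}$$

Next we control the envelope step. Let
$$U_t=\iint e^F(r-1)_+\sum_{k<d}P_k\,dy\,d\nu^{t+1},$$
where $r$ and $P_k$ refer to $F=f_t+\ell_{x_{t+1}}$. Here $r\le1+C\varepsilon$, so in (3.5) we have
$$a_k(r)=\big(B_k(g)+O(\varepsilon)\big)(r-1).\tag{3.10}$$
The constant test vector $g_k^*=(k+1)!$ has $B_k(g^*)=(k+2)!/2\ge1$. For small $\varepsilon$, (3.5) and (3.9) therefore yield
$$m_{t+1}(g^*)+\tfrac12U_t\le(1+C\varepsilon^2)\,m_t(g^*).$$
By induction, all these integrals are finite and
$$M_t+\sum_{i<t}U_i=O(e^{C\varepsilon^2t}).\tag{3.11}$$

Every path in (3.6) has length at least $|y|$, so $h_t^\varepsilon(y)\le h_t^{2\varepsilon}(y/2)-|y|/2$. Applying (3.11) at $2\varepsilon$ gives
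$$\iint e^{f_t}(1+|y|)\,dy\,d\nu^t=O(e^{C\varepsilon^2t}).$$
If all $B_k(g)$ vanish, we combine this with (3.5) and (3.8)–(3.10) to get
$$m_{t+1}(g)-m_t(g)-\varepsilon^2m_t(\mathcal Lg)=O\big(\varepsilon^3e^{C\varepsilon^2t}+\varepsilon U_t\big).$$
If all $B_k(g)\ge0$, the same upper bound holds because $P_k\ge0$. Summing over $t$ and using (3.11) proves the lemma. ■

**Lemma 3.5.** The largest real zero $s_d$ of $D$ exists, and $s_d\ge d^2/8$. Take $\kappa=1$ and $\delta>0$. For every sufficiently large $K$, and then for all sufficiently small $\varepsilon$,
$$e^{(s_d-\delta)K}\le M_{\lfloor K/\varepsilon^2\rfloor}\le e^{(s_d+\delta)K}\qquad\text{for all }\theta^\circ\in\Lambda.$$

*Proof:* Take any sequence of pairs $(\varepsilon,\theta^\circ)$ with $\varepsilon\to0$. By Helly's selection theorem, along a subsequence $M_{\lfloor\tau/\varepsilon^2\rfloor}$ converges for every $\tau\ge0$ to a nondecreasing function $M(\tau)$. Let $s_*\le C_0$ be the abscissa of convergence of
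$$\widehat M(s)=\int_0^\infty e^{-s\tau}M(\tau)\,d\tau .$$

*Step 1: $s_*\ge d^2/8$.* Since $f_t$ is 1-Lipschitz, $M_t\ge c\int e^{\max f_t}d\nu^t$. Fix $a,h>0$ and let $\tau=Nh$. Restrict (3.6) to paths that are constant on each of $N$ blocks of $h/\varepsilon^2+O(1)$ rounds.

Under $p_{\theta^\circ}$, the log-likelihood ratio of block $i$ converges in law, locally uniformly in $y$, to $\langle y,W_i\rangle-h|y|^2/2$. Here the $W_i$ are independent centered Gaussians with covariance $hI$. Bound the length of each jump $v$ by $|v|^2/(2ah)+ah/2$, and put $y_0=0$. Fatou's lemma gives
$$M(Nh)\ge c\,e^{-aNh/2}\;\mathbb E\exp\max_{y_1,\dots,y_N}\sum_{i=1}^N\Big(\langle y_i,W_i\rangle-\frac h2|y_i|^2-\frac{|y_i-y_{i-1}|^2}{2ah}\Big).$$
Let $\Omega$ be the matrix of the scalar form $\sum_i(y_i-y_{i-1})^2$, so that $\det\Omega=1$. The Gaussian expectation equals $\det(\Omega+ah^2I)^{d/2}$. The recurrence for tridiagonal determinants gives
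$$\det(\Omega+ah^2I)=\frac{\cosh((N+\frac12)\omega)}{\cosh(\omega/2)},\qquad 2\cosh\omega=2+ah^2,\quad\omega>0.$$
Thus $s_*\ge d\omega/(2h)-a/2$. Taking $a=d^2/4$ and letting $h\to0$ proves the claim.

*Step 2: if $s>0$ and $D(s)=0$, then $M(\tau)\ge c_se^{s\tau}$ for some $c_s>0$.* Choose a nonzero real combination $g$ of the $g^{(j)}$ with all $B_k(g)=0$. Its last nonzero component $g_j$ is a multiple of $\psi_s$, so $g_j'(1)\ne0$. The condition $B_j(g)=0$ gives $b_j=g_j'(1)$. If $j<d-1$, then $B_{j+1}(g)=-(j+1)b_j\ne0$, a contradiction. Hence $j=d-1$ and $b_{d-1}\ne0$.

Outside the ball of radius $1/\kappa$, the function $f_0$ has $r=1$ and $e_k=\binom{d-1}{k}|y|^{-k}$. The ball itself contributes $O(1/\kappa)$ to $\Psi_g(f_0)$, because $g_d=0$. Integrating in polar coordinates,
$$\lim_{\kappa\to\infty}\Psi_g(f_0)=|S^{d-1}|\sum_{k<d}\binom{d-1}k(d-1-k)!\,g_k(1)=|S^{d-1}|\,b_{d-1}\ne0 .$$
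Fix $\kappa$ with $\Psi_g(f_0)\ne0$. Since $\mathcal Lg=sg$, (3.7) and Gronwall's inequality give $m_{\lfloor\tau/\varepsilon^2\rfloor}(g)\to e^{s\tau}\Psi_g(f_0)$. Now $m_t(g)=O(M_t)$, and changing $\kappa$ changes $M_t$ by a bounded factor. This proves the claim. In particular, $D$ has no real zero above $s_*$.

*Step 3: $D(s_*)=0$.* Suppose $sD(s)\ne0$. Adding a combination of the $g^{(j)}$ to $(1/s,0,\dots,0)$ produces a vector $g^s$ with
$$(s-\mathcal L)g^s=(1,0,\dots,0),\qquad B_k(g^s)=0\ \text{ for all }k.$$
By Cramer's rule, $\Psi_{g^s}(f_0)$ is meromorphic in $s$, with poles only at zeros of $sD(s)$.

For real $s>C_0$, put $\mu(\tau)=m_{\lfloor\tau/\varepsilon^2\rfloor}(g^s)$. Then (3.7) reads
$$\mu(\tau)=\Psi_{g^s}(f_0)+\int_0^\tau\big(s\mu(\sigma)-M_{\lfloor\sigma/\varepsilon^2\rfloor}\big)\,d\sigma+O(\varepsilon e^{C_0\tau}).$$
Multiply by $se^{-s\tau}$ and integrate over $\tau\ge0$. The terms containing $\mu$ cancel, and dominated convergence gives
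$$\widehat M(s)=\Psi_{g^s}(f_0).$$
By analytic continuation, this holds for $\operatorname{Re}s>s_*$. Landau's theorem states that the Laplace transform of a nonnegative function is singular at the real point of its finite abscissa of convergence [16, Ch. II, Thm. 5b]. Since $s_*>0$, it follows that $D(s_*)=0$. Thus $s_*=s_d$.

Finally, monotonicity gives $M(\tau)\le s\widehat M(s)e^{s\tau}$ for every $s>s_d$, and Step 2 gives $M(\tau)\ge ce^{s_d\tau}$. Neither bound depends on the chosen subsequence, so the uniform statement follows. ■

### D. From local growth to minimax regret

For $\lambda\ge1$ define
$$Z_n(\theta,\theta')=\int\sup_{\boldsymbol\theta\in\Lambda^n}\Big\{e^{-\lambda\operatorname{length}_\rho(\theta,\theta_1,\dots,\theta_n,\theta')}\prod_{t=1}^np_{\theta_t}(x_t)\Big\}\,d\nu^n.$$
Let $Y_n(\theta;\lambda)$ be the same integral with the endpoint $\theta'$ omitted. Extending paths by a constant shows that $Y_n$ is nondecreasing in $n$, with $Y_0=1$. Reversing time shows that $Z_n$ is symmetric. By the triangle inequality, $\log Z_n$ is $\lambda$-Lipschitz in each argument with respect to $\rho$, and
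$$Z_{n+m}(\theta,\theta'')\ge Z_n(\theta,\theta')Z_m(\theta',\theta'').\tag{3.12}$$
Fix a closed ball $\Lambda_0$ in the interior of $\Lambda$.

**Lemma 3.6.** For each $\delta>0$ there is $C_\delta$ such that, for all sufficiently large $\lambda$ and all $T$,
$$(s_d-\delta)\frac T{\lambda^2}-C_\delta\le\log Y_T(\theta^\circ;\lambda)\le(s_d+\delta)\frac T{\lambda^2}+C_\delta .$$
The upper bound holds for all $\theta^\circ\in\Lambda$, and the lower bound for all $\theta^\circ\in\Lambda_0$.

*Proof:* Let $n=\lfloor K\lambda^2\rfloor$, with $K$ large and fixed, and put
$$A=\lambda^d\int_\Lambda Z_n(\theta^\circ,\theta)\,d\theta .$$
Let $A^\circ(\lambda')$ be the analogous quantity for the same $n$, with penalty $\lambda'$, domain $\mathbb R^d$, and the fixed norm $\|\cdot\|_{\theta^\circ}$ in place of $\rho$. By (3.6), $A^\circ(\lambda')$ is within constant factors of $M_n$ at $\varepsilon=1/\lambda'$.

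Given a small $\eta>0$, use (P2) to choose $b>0$ such that the two metrics agree within a factor $1\pm\eta$ on the part of $\Lambda$ within distance $b$ of $\theta^\circ$. For $\theta^\circ\in\Lambda_0$, we may assume that this whole ball lies in $\Lambda$.

A path that leaves the ball has length at least $b$. Split its penalty in half and use (P1). In either model, such paths contribute at most
$$Ce^{-c\lambda b}A^\circ(c\lambda)\le Ce^{-c\lambda b+CK},\tag{3.13}$$
by Lemma 3.4. This tends to zero as $\lambda\to\infty$. Consequently,
$$A\le CA^\circ((1-\eta)\lambda)+o(1)\quad\text{on }\Lambda,\qquad A\ge cA^\circ((1+\eta)\lambda)-o(1)\quad\text{on }\Lambda_0.$$
Choose $\eta$ small, then $K$ large, then $\lambda$ large. Lemma 3.5 gives
$$A\le e^{(s_d+\delta/3)K}\quad\text{on }\Lambda,\qquad A\ge e^{(s_d-\delta/3)K}\quad\text{on }\Lambda_0.$$

For the upper bound, let $\mathcal G$ be a maximal $1/\lambda$-separated subset of $\Lambda$. The balls of radius $1/(2\lambda)$ about its points are disjoint, and each meets $\Lambda$ in volume at least $c\lambda^{-d}$. Hence $|\mathcal G|\le C\lambda^d$ and $\sum_{\theta\in\mathcal G}Z_n(\theta^\circ,\theta)\le CA$. Inserting into a path the grid point nearest to $\theta_n$ increases the penalty by at most $C$. Therefore
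$$Y_{n+T}(\theta^\circ;\lambda)\le C\sum_{\theta\in\mathcal G}Z_n(\theta^\circ,\theta)\,Y_T(\theta;\lambda)\le Ce^{(s_d+\delta/3)K}\sup_{\theta\in\Lambda}Y_T(\theta;\lambda).$$
For large $K$, iteration and monotonicity in $T$ prove the upper bound.

For the lower bound, apply (3.13) with $b=C'K/\lambda$, where $C'$ is a large constant. Endpoints outside this radius contribute at most $1$ to $A$. So some endpoint $\theta$ satisfies
$$Z_n(\theta^\circ,\theta)\ge cK^{-d}e^{(s_d-\delta/3)K}\ge e^{(s_d-\delta/2)K}.$$
Travel from $\theta^\circ$ to $\theta$ and back $m$ times. Symmetry and (3.12) give $Y_{2mn}(\theta^\circ;\lambda)\ge e^{2m(s_d-\delta/2)K}$. Taking $m=\lfloor T/(2n)\rfloor$ completes the proof. ■

*Proof of Theorem 3.1:* Put $W=(2s_dTV^2)^{1/3}$ and $\lambda_*=(2s_dT/V)^{1/3}$, with $\lambda_*=\infty$ if $V=0$. Then $\lambda_*\to\infty$. For $V>0$ we have $\lambda_*V=W$ and $s_dT/\lambda_*^2=W/2$.

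*Upper bound.* Start each path at the point of $\mathcal G$ nearest to $\theta_1$. By (2.2) and Lemma 3.6,
$$R_T^J(V)\le\lambda V+d\log\lambda+(s_d+\delta)T/\lambda^2+C_\delta+C.$$
Choose $\lambda=\min\{\sqrt T,\lambda_*\}$ and then let $\delta\to0$.

*Lower bound.* Let $S_T(\theta^\circ)\ge1$ be the integral in (2.2) restricted to paths with $\operatorname{length}_\rho(\theta^\circ,\theta_1,\dots,\theta_T)\le V$. We claim that if $W\to\infty$, then
$$\log S_T(\theta^\circ)\ge\big(\tfrac32-o(1)\big)W\quad\text{uniformly on }\Lambda_0.\tag{3.14}$$
Fix $\eta>0$ and put $V'=V/(1+2\eta)^3$. Abbreviate $Y(x)=Y_T(\theta^\circ;x\lambda_*)$. Separate the paths according to whether their length is above $V$, below $V'$, or in between. This gives
$$Y(1+\eta)\le e^{-\eta\lambda_*V}Y(1)+e^{\eta\lambda_*V'}Y(1+2\eta)+e^{-(1+\eta)\lambda_*V'}S_T(\theta^\circ).$$
By Lemma 3.6, $\log Y(x)=(\chi(x)+o(1))W$, where $\chi(x)=1/(2x^2)$. In units of $W$, the first two terms on the right have exponents
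$$\chi(1)+\eta\chi'(1)\qquad\text{and}\qquad \chi(1+2\eta)-\eta\chi'(1+2\eta).$$
Both are less than $\chi(1+\eta)$ by strict convexity. Hence
$$\log S_T(\theta^\circ)\ge\Big(\chi(1+\eta)+\frac{1+\eta}{(1+2\eta)^3}-o(1)\Big)W.$$
Letting $\eta\to0$ proves (3.14).

To recover the logarithmic term, let $T_0=\lfloor T/\log T\rfloor$. Choose at least $cT_0^{d/2}$ points $\theta^i\in\Lambda_0$ whose means $\nabla\Phi(\theta^i)$ are more than $2C/\sqrt{T_0}$ apart. Let $E_i$ be the event that the average of $\phi$ over the first $T_0$ rounds is within $C/\sqrt{T_0}$ of $\nabla\Phi(\theta^i)$. These events are disjoint. For large $C$, Chebyshev's inequality gives $E_i$ probability at least $\frac12$ under $p_{\theta^i}$.

On $E_i$, use paths that stay at $\theta^i$ for the first $T_0$ rounds. Then
$$e^{R_T^J(V)}\ge\tfrac12\sum_iS_{T-T_0}(\theta^i).$$
Along subsequences with $W\to\infty$, apply (3.14) at horizon $T-T_0$. Along subsequences with $W$ bounded, use $S_{T-T_0}\ge1$. In both cases we obtain the lower bound in (1.1). ■

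### E. Dependence on the dimension

*Proof of Theorem 3.2:* The lower bound is part of Lemma 3.5. For the upper bounds, suppose that $s>0$ and that a test vector with positive components satisfies
$$B_k(g)\ge0\ \text{ for all }k,\qquad\mathcal Lg\le sg\ \text{ componentwise on }\{r\le1\}.$$
Lemma 3.4 and Gronwall's inequality then give $M(\tau)=O(e^{s\tau})$, so $s_d\le s$.

The vector $g_k=k!$ has $B_k(g)=0$ and $(\mathcal Lg)_k=(d-k)(k+1)g_k$. Thus $s_d\le(d+1)^2/4$.

For large $d$, put $q=d^{1/3}$. For $\delta>0$ take
$$g_k=(q)_k\,R^{-\alpha_k},\qquad R^2=\frac{r^2+\delta}{1+\delta},\qquad\alpha_k=\min\Big\{\Big(1-\frac1q\Big)(k+q),\ \frac{d-2}2\Big\}.$$
Induction gives $b_k=(q)_k(k+q)/q$. Hence
$$B_k(g)=(q)_k\Big[\Big(1-\frac1q\Big)(k+q)-\frac{\alpha_k}{1+\delta}\Big]\ge0.$$
Put $\beta_k=\alpha_k(d-2-\alpha_k)>0$ and $\gamma_k=(d-k)(k+q)$. Differentiation gives
$$\Delta R^{-\alpha_k}\le-\frac{\beta_k}{1+\delta}R^{-\alpha_k-2}.$$
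Since $R\le1$ on the unit ball and $\alpha_{k+1}-\alpha_k\le1$,
$$\frac{(\mathcal Lg)_k}{g_k}\le\frac{\gamma_k}R-\frac{\beta_k}{2(1+\delta)R^2}\le(1+\delta)\frac{\gamma_k^2}{2\beta_k}.$$
Letting $\delta\to0$ yields $z_d^2\le\max_k\gamma_k^2/\beta_k$.

If $\alpha_k=(d-2)/2$, then $\gamma_k/\sqrt{\beta_k}\le(d+q)^2/(2d-4)=d/2+O(q)$. Otherwise, put $x=k+q$ and $v=d/2-x$. Then $\gamma_k=d^2/4-v^2+qx$, and
$$\frac{\gamma_k}{\beta_k}=\frac{d-x+q}{d-x-2v/q-x/q^2-2(1-1/q)}=1+O\Big(\frac{|v|}{qd}+\frac qd\Big),$$
because the denominator is at least $(1-1/q)(d-2)/2$. It follows that
$$\frac{\gamma_k^2}{\beta_k}\le\frac{d^2}4-v^2+O\Big(\frac{d|v|}q+qd\Big)\le\frac{d^2}4+O(d^{4/3}).$$
In both cases $\gamma_k/\sqrt{\beta_k}\le d/2+O(d^{1/3})$. ■

### F. Euclidean variation and adaptation

We now return to the variation used in [1].

**Corollary 3.7.** Let $J_-$ and $J_+$ be the maxima over $\Lambda$ of the smallest and largest eigenvalues of $J(\theta)$, respectively. For $V=o(T)$, the Euclidean minimax regret $R_T(V)$ lies between the two quantities
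$$(1+o(1))\Big[\frac d2\log T+\frac32\big(z_d^2J_\pm TV^2\big)^{1/3}\Big].$$
In particular, in every family, $R_T(V)\sim\frac d2\log T$ if and only if $V=o\big((\log T)^{3/2}/\sqrt T\big)$.

*Proof:* The upper bound follows from $\rho(\theta,\theta')\le\sqrt{J_+}\,|\theta-\theta'|$. For the lower bound, apply Theorem 3.1 to the intersection of $\Lambda$ with a small ball about a point attaining $J_-$. The Fisher distance of that set is at least $(\sqrt{J_-}-\eta)|\theta-\theta'|$, where $\eta$ can be made arbitrarily small. The last assertion follows from these bounds and monotonicity in $V$. ■

**Corollary 3.8.** A single strategy, independent of $T$ and $V$, attains (1.1).

*Proof:* For $i,j\ge1$, take the NML strategy with horizon $T_i=\lceil e^{\sqrt i}\rceil$ and budget $V_{ij}=e^{\sqrt j}/T_i$, continued arbitrarily after time $T_i$. Its regret bound also holds at all earlier times: extend the comparator by a constant and integrate out the remaining observations.

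Mix these strategies with weights $1/(i(i+1)j(j+1))$. Choose the least $i$ with $T_i\ge T$, and then the least $j$ with $V_{ij}\ge V$. We have $T_i\sim T$ and $V_{ij}\le(1+o(1))V+O(T^{-1/2})$. The mixture adds only $O(\log\log T)$ to the regret of this component. ■

**Remark 3.1.** The lower bounds apply to all forecasters, including that of [1]. The strategy attaining the upper bound may predict outside the family, and we make no claim about its running time. For Euclidean variation with $J_-<J_+$, Corollary 3.7 only brackets the constant.

## IV. Examples

Write $s=z^2/2$. For $d=1$ no Hessian term enters (3.4), and $D=z\sinh z-\cosh z$. The first coupled case is $d=2$. There $\psi_s(r)=I_0(zr)$, and
$$D=\det\begin{pmatrix}zI_1-I_0&-I_0\\-I_2&zI_1-I_2\end{pmatrix}=zI_1\,(zI_1-I_0-I_2),$$
with all Bessel functions evaluated at $z$. The positive zero is unique, because every nonconstant term of
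$$I_0+I_2-zI_1=\sum_{k\ge0}\Big(1+\frac k{k+1}-2k\Big)\frac{(z/2)^{2k}}{(k!)^2}$$
is negative. Numerical evaluation of (3.4) gives the following values.

| $d$ | $z_d$ | Coefficient $\frac32z_d^{2/3}$ |
|---|---|---|
| 1 | 1.20 | 1.69 |
| 2 | 1.89 | 2.29 |
| 3 | 2.52 | 2.78 |

Thus a drifting ternary source with probabilities bounded away from zero has minimax regret of about $\log T+2.29\,(TV^2)^{1/3}$ nats, where $V$ is its Fisher length.

The experiments in [1] use product Bernoulli distributions on $\{0,1\}^d$ with $\Lambda=[-\alpha_0,\alpha_0]^d$. Here $J(\theta)\preceq I/4$, with equality at the origin, so $J_-=J_+=\frac14$. Corollary 3.7 is then exact:
$$R_T(V)=(1+o(1))\Big[\frac d2\log T+\frac32\Big(\frac{z_d^2\,TV^2}4\Big)^{1/3}\Big].$$
Neither $\alpha_0$ nor the condition number of $J$ appears. By Theorem 3.2, the coefficient of $(TV^2)^{1/3}$ is asymptotic to $\frac32(d/4)^{2/3}$ in high dimension. Here the limit in $T$ is taken before the limit in $d$.

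## V. Summary

Movement of a parameter vector has a universal price under logarithmic loss when it is measured in the Fisher metric. That price is determined by the largest real eigenvalue of a system of $d$ radial equations on the unit ball. The equations describe the effect of one observation on the penalized likelihood, and the boundary conditions describe the effect of allowing the comparator to jump. The resulting formula gives the minimax tracking regret to first order in every dimension, from constant comparators to any sublinear variation budget.
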